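# A Coding Theorem for the Multivariate Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The *multivariate information bottleneck* builds several systems of clusters that, together with the data, should fit a given Bayesian network. We study when such a fit can be reached on long blocks of independent samples, and at what rates. Suppose that the hidden variables are roots and that no observed variable is an ancestor of another one in its own confounded component. Under a positivity condition on observed parents, the divergence per sample can then be driven to zero exactly when the distribution of one sample is a marginal of the network. The achievable rates have a single-letter formula. This extends Wyner's common information theorem from one hidden variable to any number. The same argument extends Ahlswede's theorem on multiple descriptions without excess rate from two descriptions to any number. The graph condition is sharp: whenever it fails, attaching one observed root produces a counterexample. For unrestricted networks, whether the divergence can be driven to zero is undecidable.

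## 1 Introduction

Dependent observations are often explained by a few hidden causes, each acting on some of them. They are often compressed by extracting a few summaries, each stored once and shared by some of them. A basic question is whether these are the same problem. For two observations $A,B$ and one summary, Wyner [18] showed that they are. The least rate of a shared summary that wastes no bits overall is the minimum of $I(T;A,B)$ over variables $T$ that make $A$ and $B$ conditionally independent.

The multivariate information bottleneck of Friedman, Mosenzon, Slonim and Tishby [6] raises this question for any pattern of sharing. It trades the cost of variables $T_1,\ldots,T_k$ against the divergence from a target network. Its authors suggest reading this as a form of rate-distortion theory. Such a reading calls for a coding theorem, which describes the best performance on long blocks by a *single-letter* formula, one that involves only one sample.

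We prove such a theorem for the regime in which the divergence per sample tends to zero, and we find the graphical condition that governs it. Two cases show what is involved.

In the *triangle*, each pair of three observations shares a summary. We show that the data can be stored in this way at its entropy rate if and only if one sample can be generated from three independent pairwise causes.

In *parallel clustering*, several nearly independent summaries of one variable are built, and each subset of them is used for some prediction. We determine all achievable rates and losses. As a consequence we solve the multiple description problem without excess rate for any number of descriptions.

Coding theorems are known for the original bottleneck [7], for some distributed versions [4], and for one summary shared by all observations [8, 10, 18]. Ahlswede [1] treated two descriptions without excess rate. We know of no earlier converse for general overlapping summaries, or for three or more descriptions with arbitrary decoders. The shape of our rate region is familiar from multiple-access resolvability [15], and its achievability follows from a lemma of Li and El Gamal [9].

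The main new step is the converse. It must turn variables whose dependence is $o(n)$ on a block of length $n$ into exactly independent causes of one sample. We do this by arranging copies of the variables in a grid. Such grids come from the inflation method for exact causal compatibility [11, 17]. We build ours by conditionally independent copying, as in work on entropy inequalities [21] and on Sidorenko's conjecture [16]. This keeps the dependence at $o(n)$ and lets us track the rates.

## 2 The Bottleneck on Blocks

Observed and hidden variables take finitely many values. Logarithms are natural unless we speak of bits. Boldface letters denote tuples, and $\mathbf T_S$, $\mathbf T_{<j}$ denote subtuples. We write $[k]=\{1,\ldots,k\}$, and $\mathcal I(\mathbf T)=\sum_jH(T_j)-H(\mathbf T)$ for the multi-information.

For a DAG $G$, we write $Q\models G$ if $Q$ factors according to $G$. By [6, Proposition 3.2],

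$$
D(P\|G):=\min_{Q\models G}D(P\|Q)=\sum_vH(v\mid \mathbf{Pa}_v)-H(\text{all nodes})=\sum_vI(v;\text{earlier nodes}\mid\mathbf{Pa}_v), \tag{1}
$$

where the last sum uses any topological order.

A *target network* is a DAG $G$ on observed variables $\mathbf X=(X_1,\ldots,X_r)$ and hidden variables $\mathbf T=(T_1,\ldots,T_k)$. Each $T_j$ is a root with at least one child. Edges between observed variables are allowed. Every DAG with hidden variables has the same observed marginals as one with hidden roots [5].

Let $P$ be the distribution of $\mathbf X$, on the product alphabet $\mathcal X$. Draw independent samples $\mathbf X(1),\ldots,\mathbf X(n)$, and let the node $X_i$ stand for the whole column $X_i^n$. A *block encoder* is a distribution

$$
P_n(\mathbf x^n,\mathbf t)=P^n(\mathbf x^n)\prod_jP_n(t_j\mid\mathbf x^n).
$$

Thus the source network $G_{in}$ of [6] has each $T_j$ as a leaf that sees all the data. The encoder is *hard* if every $T_j$ is a function of $\mathbf X^n$. Its *rates* and *distortion* are

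$$
R_j=\tfrac1nI(T_j;\mathbf X^n),\qquad \delta=\tfrac1nD(P_n\|G).
$$

Up to a constant, the Lagrangian $\mathcal L^{(2)}$ of [6], divided by $n$, is $\sum_jR_j+\gamma\delta$.

For a hard encoder, Eq. (1) becomes

$$
n\delta=\sum_jH(T_j)+\sum_iH(X_i^n\mid\mathbf{Pa}_{X_i})-H(\mathbf X^n). \tag{2}
$$

This is the excess length of a code that stores each summary once and stores each column given its parents.

A vector is *achievable* if it bounds, coordinatewise, the limiting rates of a sequence of block encoders with $\delta\to0$. We denote the set of achievable vectors by $\mathcal R(P,G)$. It may be empty. It is closed and upward closed. It is also convex, since concatenating encoders on disjoint blocks adds their values of $nR_j$ and of $n\delta$.

## 3 Hidden Variables and Districts

A *model* is a distribution $Q\models G$ on one sample, with any finite hidden alphabets. It *explains* $P$ if $Q(\mathbf X)=P$. A *block model* is defined in the same way on columns of length $n$. Its mechanisms may combine different samples in any way.

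Although encoders are required to factor, the least distortion is essentially the least excess log-loss of a block model.

**Proposition 3.1:** *Let $K_n$ be the infimum of $D(P^n\|Q_n(\mathbf X^n))$ over block models. Then every block encoder has $n\delta\ge K_n$. For every $\epsilon>0$, some hard encoder has*

$$
n\delta\le K_n+\epsilon+k\big(\log(1+n\log|\mathcal X|)+4\big).
$$

Join two observed variables when they have a common hidden parent. The connected components of this relation are the *districts*, or confounded components, of $G$. We need two definitions.

- The network $G$ is *flat* if no directed path leads from one member of a district to another member of the same district.
- The distribution $P$ is *regular* for $G$ if, for each district with at least two members, the observed parents of its members have a strictly positive joint distribution. Here variables that are almost surely equal are counted once.

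If $G$ has no edges between observed variables, then $G$ is flat and every $P$ is regular. A strictly positive $P$ is regular for every $G$.

## 4 Characterization of the Rate Region

We can now state the coding theorem.

**Theorem 4.1:** *Let $G$ be flat and let $P$ be regular. Then $\mathcal R(P,G)$ is the closed convex hull of the vectors that satisfy*

$$
\sum_{j\in S}R_j\ \ge\ I_Q(\mathbf T_S;\mathbf X)\qquad\text{for all }S\subseteq[k] \tag{3}
$$

*for some model $Q$ that explains $P$. In particular, the distortion can tend to zero if and only if some model explains $P$. In that case hard encoders suffice, and for $\lambda_1\ge\cdots\ge\lambda_k\ge0$,*

$$
\min_{R\in\mathcal R(P,G)}\sum_j\lambda_jR_j=\min_{Q\text{ explains }P}\ \sum_j\lambda_jI_Q(T_j;\mathbf X\mid\mathbf T_{<j}). \tag{4}
$$

*The right side is attained with hidden alphabets of size at most $|\mathcal X|^{2^{k-1}}$.*

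All proofs are given in Appendix A.

With equal weights, the theorem describes the limit of the bottleneck Lagrangian:

$$
\lim_{\gamma\to\infty}\ \inf_{n,\,P_n}\Big(\sum_jR_j+\gamma\delta\Big)=\min_{Q\text{ explains }P}I_Q(\mathbf T;\mathbf X).
$$

Both sides are infinite when no model explains $P$.

The direction of the divergence matters. If $D(Q_n\|P^n)=o(n)$, then most single samples of $Q_n$ have nearly the law $P$, and a converse follows easily. We only know that $D(P^n\|Q_n)=o(n)$. This allows $Q_n$ to resemble $P^n$ only on an event of probability $e^{-o(n)}$, and conditioning on that event makes the hidden variables dependent. The usual device of conditioning on earlier samples also makes them dependent.

Our proof makes $m$ copies of each hidden variable and of each source of private noise. It does so in such a way that every choice of one copy of each reproduces the encoder's distribution. We then fix the copies and one sample position. What remains is a table, and choosing its indices independently defines an exact model. The dependence among the copies is still $o(n)$. Hence a cell of the table can be predicted from the other cells only as well as the shared hidden variables allow. This forces the model to nearly explain $P$ and to nearly respect the rates.

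The argument also gives an explicit bound at every block length.

**Corollary 4.2:** *Suppose that $G$ has no edges between observed variables and that no model explains $P$. Let $d=k+r$, and let $\epsilon$ be the infimum of $D(Q(\mathbf X)\|P)$ over models. Then $\epsilon>0$, and every block model satisfies*

$$
D(P^n\|Q_n(\mathbf X^n))\ \ge\ \frac{n\epsilon}{2}\left\lceil\frac{2d|\mathcal X|}{\epsilon}\right\rceil^{-d}.
$$

## 5 The Parallel Bottleneck

The parallel bottleneck of [6] seeks several summaries of one variable $A$ that are as independent as possible. Take $\mathbf X=A$, with every $T_j$ a parent of $A$. The distortion is then $\mathcal I(\mathbf T)/n$.

For each nonempty $S\subseteq[k]$, a decoder maps $\mathbf T_S$ to a sequence $\hat A_S^n$ over a finite alphabet. It pays the average loss $\frac1n\sum_sE\,\ell_S(A(s),\hat A_S(s))$, where $0\le\ell_S<\infty$. To measure relevance to a variable $B$, let $\hat a$ range over a finite set of positive predictive distributions, and take $\ell_S(a,\hat a)=E[-\log\hat a(B)\mid A=a]$.

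**Theorem 5.1:** *The rates $R_j$ and losses $L_S$ achievable with $\mathcal I(\mathbf T)/n\to0$ form the closed convex hull of the tuples that satisfy*

$$
\sum_{j\in S}R_j\ge I(\mathbf U_S;A),\qquad L_S\ge E\,\ell_S(A,g_S(\mathbf U_S))\qquad\text{for all }S\neq\emptyset.
$$

*Here $U_1,\ldots,U_k$ range over mutually independent variables jointly distributed with $A$, and the $g_S$ range over functions. Hard encoders suffice.*

In the multiple description problem, $T_j$ is a function of $A^n$ with at most $e^{nR_j+o(n)}$ values, and independence is not required. There is *no excess rate* if $\sum_jR_j=R_A(L_{[k]})$, where $R_A$ is the rate-distortion function of $A$ for the loss $\ell_{[k]}$.

**Corollary 5.2:** *For any number of descriptions, a tuple with no excess rate is achievable by multiple description codes if and only if it lies in the region of Theorem 5.1.*

For $k=2$ this problem was solved by Ahlswede [1]. His wringing argument makes the reconstructions from single descriptions nearly independent. With three descriptions one must also handle reconstructions from overlapping pairs, and the grid does this.

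## 6 Limits of the Coding Theorem

An *instrument* is a new observed root with a single observed child. Attaching instruments preserves flatness.

**Theorem 6.1:** *The following are equivalent for a target network $G$.*

1. *$G$ is flat.*
2. *Theorem 4.1 describes $\mathcal R(P,G')$ for every network $G'$ obtained from $G$ by attaching instruments, and every $P$ regular for $G'$.*

*Moreover, if $G$ is not flat, then after attaching one instrument there is a regular $P$ that no model explains, although the distortion can tend to zero.*

The smallest case is $X_0\to A\to B$ with a hidden parent of $A$ and $B$. The hidden parent can act as a secret key, so that the column $A^n$ carries an encrypted message about $X_0^n$. On blocks, the size of this message is limited by the entropy of $A$. On one sample, it is limited by Pearl's instrumental inequality [12], which can be more restrictive.

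Networks of such encrypted messages can express questions about entropy functions.

**Theorem 6.2:** *No algorithm decides, given a target network $G$ and a rational regular $P$, whether the distortion can tend to zero. This holds even when $G$ has one hidden variable.*

The proof is a reduction from a theorem of Yashfe [19], in the spirit of the network construction of Chan and Grant [3]. For flat networks the same question is decidable, since the alphabet bound in Theorem 4.1 reduces it to a finite system of polynomial equations and inequalities.

## 7 Examples

We illustrate the results on the triangle, where $X_i$ has as parents the two variables $T_j$ with $j\ne i$.

**Example 7.1:** Let $P$ be uniform on $\{100,010,001\}$. Wolfe, Spekkens and Fritz [17] show that no model explains $P$. They also note that inequalities among the entropies of the observed variables do not detect this. By Proposition 3.1 and Corollary 4.2, every block encoder wastes a fixed positive number of bits per sample.

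**Example 7.2:** Let $b_1,b_2,b_3$ be independent fair bits, and let $\mathbf X=(b_2-b_3,\ b_3-b_1,\ b_1-b_2)$, with subtraction in the integers.

In any model that explains $P$, the $X_i$ are independent given $\mathbf T$ and sum to zero. Each is therefore a function of its parents. Fixing one value of $T_1$ in the identity $\sum_iX_i=0$ gives $X_1=f_2(T_2)-f_3(T_3)$. Then $X_3+f_2(T_2)=f_3(T_3)-X_2$ depends only on $T_1$; call it $f_1(T_1)$. The laws of the three differences force the $f_j(T_j)$ to be fair bits, up to a common shift.

The data determine these bits unless $\mathbf X=0$, which has probability $1/4$. Theorem 4.1 gives the region, in bits,

$$
\sum_{j\in S}R_j\ge|S|-\tfrac14\qquad(S\ne\emptyset).
$$

Given $\mathbf X=0$, the three bits are equal and random. So in no explaining model are the $T_j$ independent given $\mathbf X$, and no encoder with $n=1$ has zero distortion. The minimum in Eq. (4) must therefore allow dependent posteriors, even though the block encoders that achieve it factor.

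## 8 Discussion

For flat networks and regular distributions, compression with shared summaries and explanation by hidden causes are the same problem, and they have the same rates. In this setting the multivariate bottleneck on blocks is a complete test of a hidden-variable structure. When a district contains a directed path, block codes can pass hidden messages along it, and the equivalence can fail.

Our formula concerns the limit $\gamma\to\infty$ and encoders that see all the data. It does not give the tradeoff at positive distortion. The converse remains valid when encoders see only some of the variables, but achievability then meets the difficulties of distributed source coding [13]. We also do not know whether regularity can be dropped.

## A Proofs

### A.1 Hard encoders

We use the strong functional representation lemma [9]. It says that any pair $(U,V)$ can be realized with $V=g(U,\Theta)$, where the seed $\Theta$ is independent of $U$ and

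$$
H(V\mid\Theta)\le I(U;V)+\log(1+I(U;V))+4.
$$

**Lemma A.1:** *Let $P^*$ be any distribution of $(\mathbf X^n,\mathbf T)$ with marginal $P^n$. Put $I_j=I(T_j;\mathbf X^n,\mathbf T_{<j})$ and $e_j=\log(1+I_j)+4$. There is a random hard encoder whose average is $P^*$, and for which*

$$
E[nR_j]\le I_j+e_j,\qquad E[n\delta]\le D(P^*\|G)+\sum_je_j .
$$

**Proof:** Realize $T_j=g_j(\mathbf X^n,\mathbf T_{<j},\Theta_j)$ in turn, with independent seeds. Fixing all the seeds gives a hard encoder, and $E[nR_j]\le H(T_j\mid\Theta_j)\le I_j+e_j$. Conditioning on the seeds does not increase $H(X_i^n\mid\mathbf{Pa}_{X_i})$. Since $\sum_jI_j=\sum_jH(T_j)-H(\mathbf T\mid\mathbf X^n)$, Eq. (1) gives

$$
\sum_jI_j+\sum_iH(X_i^n\mid\mathbf{Pa}_{X_i})-H(\mathbf X^n)=D(P^*\|G). \tag{5}
$$

Comparing with Eq. (2) proves the second bound. ∎

**Proof of Proposition 3.1:** The lower bound is data processing, applied to the minimizing $Q$ in Eq. (1).

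For the upper bound, take a block model $Q_n$ within $\epsilon$ of $K_n$ and no worse than the uniform distribution. Apply Lemma A.1 to $P^*=P^n(\mathbf x^n)Q_n(\mathbf t\mid\mathbf x^n)$. We have

$$
D(P^*\|G)\le D(P^*\|Q_n)=D(P^n\|Q_n(\mathbf X^n)).
$$

By Eq. (5), each $I_j$ is at most $H(\mathbf X^n)+D(P^n\|Q_n(\mathbf X^n))\le n\log|\mathcal X|$. Some choice of the seeds does at least as well as the average. ∎

### A.2 The converse for one layer

A *layer* has inputs $W=(W_1,\ldots,W_q)$, hidden variables $T_1,\ldots,T_k$, and outputs $V=(V_1,\ldots,V_r)$. We allow $q=0$. Each output has a fixed set of parents among the inputs and hidden variables. A *layer model* is a kernel

$$
Q(\mathbf t,v\mid w)=\prod_jQ(t_j)\prod_iQ(v_i\mid\mathbf{pa}_i).
$$

Block layer models are defined in the same way on columns. Calligraphic letters denote alphabets.

Fix a subtuple $Y$ of $V$ and a distribution $P(w,y)=\mu(w)P(y\mid w)$, with $\mu$ strictly positive on $\mathcal W=\prod_l\mathcal W_l$. Fix also numbers $c_j\ge0$ and a real function $\ell(v)$. With the input drawn from $\mu$, define

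$$
\Phi(Q)=\sum_jc_j\big[H_P(Y\mid W)-H_Q(Y\mid W,\mathbf T_{\le j})\big]+E_Q\,\ell(V).
$$

This quantity is bounded uniformly over layer models. If $Q(y\mid w)=P(y\mid w)$, the bracket equals $I_Q(\mathbf T_{\le j};Y\mid W)$.

The first lemma adapts the cardinality argument of [14].

**Lemma A.2:** *Every layer model can be replaced by one with the same $Q(v\mid w)$, no larger $\Phi$, and at most $(|\mathcal W||\mathcal V|)^{2^{j-1}}$ values of $T_j$.*

**Proof:** Treat $j=1,\ldots,k$ in turn. Vary only the distribution of $T_j$, keeping $Q(v\mid w,\mathbf t_{<j})$ fixed. The allowed distributions form a polytope. It is defined by nonnegativity and by $|\mathcal W||\mathcal V|\prod_{i<j}|\mathcal T_i|$ linear equations, which imply normalization.

On this polytope, $E_Q\ell$ and the terms of $\Phi$ with index below $j$ are constant. The other terms are affine, because they condition on $T_j$. Hence $\Phi$ is minimized at a vertex. The support of a vertex is no larger than the number of equations, and induction gives the bound. ∎

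**Lemma A.3:** *Let $\nu$ be a distribution of $(U_0,\ldots,U_d)$, and let $\rho=\rho_0(u_0)\prod_{j\ge1}\rho_j(u_j\mid u_0)$. There is a joint distribution of $U_0$ and $m_j$ copies of each $U_j$, $j\ge1$, with two properties.*

1. *Together with $U_0$, every choice of one copy of each variable has law $\nu$.*
2. *Its divergence from $\rho_0(u_0)\prod_j\prod_{a=1}^{m_j}\rho_j(u_j^a\mid u_0)$ is at most $m_1\cdots m_d\,D(\nu\|\rho)$.*

**Proof:** By the chain rule, $D(\nu\|\rho)=D'+D''$. Here $D'$ is the divergence of the variables other than $U_1$, and $D''$ is the conditional divergence of $U_1$ given them. Replace $U_1$ by $m_1$ copies drawn independently from its conditional law given the other variables. The divergence becomes $D'+m_1D''\le m_1D(\nu\|\rho)$.

Now regard these copies as one variable, and repeat with $U_2,\ldots,U_d$. At each step, selecting any one of the new copies recovers the preceding distribution. ∎

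The next lemma is the core of the paper.

**Lemma A.4:** *Consider a sequence of distributions $P_n$ of $(W^n,\mathbf T,V^n)$ in which the pairs $(W(s),Y(s))$ are i.i.d. with law $P$. Suppose that there are block layer models $Q_n$ with $\delta:=\frac1nD(P_n\|\mu^nQ_n)\to0$. Put*

$$
L=\liminf\frac1n\Big[\sum_jc_jI(\mathbf T_{\le j};Y^n\mid W^n)+\sum_sE\,\ell(V(s))\Big].
$$

*Then some layer model $Q$, with alphabets as in Lemma A.2, satisfies $Q(y\mid w)=P(y\mid w)$ and $\Phi(Q)\le L$.*

**Proof:** Pass to a subsequence that attains the lower limit. Fix an integer $m$, and put $d=k+r$ and $\eta=|\mathcal W|m^d\delta$. Thus $\eta\to0$.

*Step 1: the grid.* Under $Q_n$, write each output column as a function of its parents and of a private finite noise variable. Let $Z=(Z_1,\ldots,Z_d)$ list the hidden variables and then the noises. Their law $\pi$ under $Q_n$ is a product, and $V^n=F(W^n,Z)$ for a function $F$.

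Extend $P_n$ by drawing the noises from their conditional law under $\mu^nQ_n$ given $(W^n,\mathbf T,V^n)$. Then $V^n=F(W^n,Z)$ also holds under $P_n$, and

$$
D(P_n(W^n,Z)\|\mu^n\times\pi)=\delta n.
$$

Apply Lemma A.3 with $U_0=W^n$ and $m$ copies of each $Z_j$. Let $\Gamma$ be the collection of all copies. For a *cell* $a\in[m]^d$, write $Z^a=(Z_1^{a_1},\ldots,Z_d^{a_d})$, and let $\Gamma^{-a}$ be the remaining copies. Each $(W^n,Z^a)$ has law $P_n$.

The reference distribution makes $(W^n,Z^a)$ independent of $\Gamma^{-a}$. Mutual information is the least divergence from a product distribution, so

$$
I(W^n,Z^a;\Gamma^{-a})\le\eta n. \tag{6}
$$

Choose $s\in[n]$ uniformly and independently, and define the *table*

$$
\tau(a)=F(W^n,Z^a)(s).
$$

For every cell, $(W(s),\tau(a))$ is distributed as $(W(s),V(s))$ under $P_n$. Write $y(a)$ for the $Y$ part of $\tau(a)$.

*Step 2: the entropy of the table.* Let $S\subseteq[k]$, and put

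$$
B_S=H_P(Y\mid W)-\tfrac1nI(\mathbf T_S;Y^n\mid W^n)=\tfrac1nH(Y^n\mid W^n,\mathbf T_S).
$$

Consider the block $Y^n$ produced in cell $a$. Given $(W^n,Z_S^a)$, it has entropy $nB_S$. By Eq. (6), conditioning also on $\Gamma^{-a}$ removes at most $\eta n$. Subadditivity of entropy over the $n$ positions gives

$$
H\big(y(a)\mid s,W^n,Z^a_S,\Gamma^{-a}\big)\ge B_S-\eta. \tag{7}
$$

Let $p_a$ be the empirical distribution of $y(a')$ over the cells with $a'_S=a_S$. Let $\hat p_a$ be the contribution to $p_a$ of those cells that differ from $a$ in every coordinate outside $S$. The omitted cells form a fraction at most $d/m$, so $p_a\le\hat p_a+d/m$ pointwise.

The vector $\hat p_a$ is determined by the conditioning variables in Eq. (7). Also, $(\hat p_a+d/m)/(1+d|\mathcal Y|/m)$ has total mass at most one. Conditional entropy is at most the log-loss of this predictor. Therefore

$$
B_S-\eta\le E[-\log p_a(y(a))]+d|\mathcal Y|/m.
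$$

For a fixed table, the average of $-\log p_a(y(a))$ over $a$ is the conditional entropy of $y(a)$ given $a_S$, for a uniform cell. Call it $h_S(\tau)$. We have proved

$$
E\,h_S(\tau)\ge B_S-\eta-d|\mathcal Y|/m. \tag{8}
$$

*Step 3: one model for all inputs.* If $q=0$, the table already defines a layer model $\Xi$. Draw the indices $a_j$ uniformly and independently. Use the first $k$ as hidden variables and the others as private noises, and output $\tau(a)$.

If $q>0$, we need consistent tables for all inputs. We use a mixture similar to the anchoring of games in [2]. Since $\mu$ is positive, it is a mixture of point masses and the uniform distribution, with positive weight on the latter. Let $C$ be the label of the mixture component. Given $C$, the inputs $W_l$ are independent.

Adjoin labels $C(1),\ldots,C(n)$, each drawn given the corresponding input, to both the distribution of $(W^n,\Gamma)$ and its reference. This leaves the divergence unchanged. Apply Lemma A.3 again, with $U_0=(C^n,\Gamma)$, making one copy of the column $W_l^n$ for each symbol of $\mathcal W_l$. Then discard the labels. The divergence from the new reference is at most $\eta n$.

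Let $\omega(s)$ be the array of values of all input copies at position $s$. Under the reference, these arrays are independent of $\Gamma$ and i.i.d. Their law $\kappa$ is strictly positive and does not depend on $n$.

For $w\in\mathcal W$, let $W^n[w]$ be the block that uses copy $w_l$ of input $l$, for every $l$. Then $(W^n[w],\Gamma)$ has the law of $(W^n,\Gamma)$ from Step 1. Put

$$
\tau_w(a)=F(W^n[w],Z^a)(s).
$$

The $i$th component of $\tau_w(a)$ depends only on the inputs and indices that output $i$ is allowed to see. Hence the family $(\tau_w)_w$, with uniform indices, defines a layer model.

Let $\omega^*$ be the array in which each copy takes the symbol that names it. Define the random layer model $\Xi$ by conditioning the family $(\tau_w)_w$ on $\omega(s)=\omega^*$.

We claim that under this conditioning, $\tau_w$ has nearly the law of $\tau$ given $W(s)=w$. Under the reference, given $(W^n[w],\Gamma)$, the arrays at different positions are independent, with laws $\kappa(\cdot\mid W[w](s))$. The divergence from a product is at least the sum of the marginal divergences. With the chain rule, this gives

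$$
E\,D\Big(\mathrm{Law}\big(\omega(s)\mid s,W^n[w],\Gamma\big)\,\Big\|\,\kappa(\cdot\mid W[w](s))\Big)\le\eta .
$$

The value $\kappa(\omega^*\mid W[w](s))$ is $\kappa(\omega^*)/\mu(w)$ if $W[w](s)=w$, and is zero otherwise. By Pinsker's inequality, for any set $\mathcal B$ of tables,

$$
\Big|\Pr\big(\tau_w\in\mathcal B,\ \omega(s)=\omega^*\big)-\kappa(\omega^*)\Pr\big(\tau\in\mathcal B\mid W(s)=w\big)\Big|\le\sqrt{\eta/2}.
$$

In particular, the conditioning event has probability tending to $\kappa(\omega^*)>0$, and the claim follows. Thus, for every fixed function $\phi$ of an input and a table,

$$
E_\Xi\sum_w\mu(w)\,\phi(w,\tau_w)=E\,\phi(W(s),\tau)+o(1). \tag{9}
$$

For $q=0$ there is no error term.

*Step 4: limits.* For fixed $m$, there are finitely many families of tables. Along a subsequence, $\Xi$ converges in law to a random layer model $\Xi_m$. Note that

$$
H_\Xi(Y\mid W,\mathbf T_S)=\sum_w\mu(w)h_S(\tau_w).
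$$

Step 1 and Eqs. (8) and (9) now give

$$
E\,\Xi_m(y\mid w)=P(y\mid w),\qquad E\,\Phi(\Xi_m)\le L+\frac{d|\mathcal Y|}{m}\sum_jc_j .
$$

The case $S=\emptyset$ of Eq. (8) gives, in addition,

$$
E\sum_w\mu(w)D\big(\Xi_m(Y\mid w)\,\|\,P(Y\mid w)\big)=H_P(Y\mid W)-E\,H_{\Xi_m}(Y\mid W)\le\frac{d|\mathcal Y|}m. \tag{10}
$$

By Markov's inequality, the sum in Eq. (10) is at most $m^{-1/2}$ with probability tending to one as $m\to\infty$. Since $\Phi$ is bounded, some realization in this event has $\Phi\le L+o(1)$.

Apply Lemma A.2 to these realizations. The resulting models lie in one compact set, on which $\Phi$ is continuous. Any limit point has the required properties. ∎

### A.3 The coding theorems

**Proof of Theorem 4.1:** The region of hard encoders, the region $\mathcal R(P,G)$, and the single-letter region are all closed, convex and upward closed. It suffices to show that they have the same infimum of $\sum_j\lambda_jR_j$ for every $\lambda\ge0$, where the infimum over an empty set is $\infty$. Order the weights decreasingly, and put $c_j=\lambda_j-\lambda_{j+1}$, with $\lambda_{k+1}=0$.

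Let $Q$ explain $P$. Eq. (3) implies

$$
\sum_j\lambda_jR_j\ge\sum_jc_jI_Q(\mathbf T_{\le j};\mathbf X)=\sum_j\lambda_jI_Q(T_j;\mathbf X\mid\mathbf T_{<j})=:J(Q).
$$

Equality holds at $R_j=I_Q(T_j;\mathbf X\mid\mathbf T_{<j})$. This point satisfies Eq. (3), because independence of the $T_j$ gives

$$
R_j=I_Q(T_j;\mathbf X,\mathbf T_{<j})\ge I_Q(T_j;\mathbf X\mid\mathbf T_{S\cap[j-1]}).
$$

So the infimum over the single-letter region is $\inf_QJ(Q)$.

*Achievability.* Apply Lemma A.1 to $Q^n$. The random hard encoder has $E\sum_j\lambda_jR_j\le J(Q)+o(1)$ and $E\delta=O(\log n/n)$. The event $\delta\le n^{-1/2}$ has probability tending to one, and rates are nonnegative. Hence some encoder in this event has weighted rate at most $J(Q)+o(1)$. The rates are bounded by $\log|\mathcal X|$, so a subsequence converges.

*Converse.* Take encoders $P_n$ that achieve a vector $R$, and let $Q_n\models G$ attain $D(P_n\|G)=\delta n$.

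For a district $\Delta$, let $Y_\Delta$ be its members, $W_\Delta$ their observed parents, and $\mathbf T_\Delta$ their hidden parents. By flatness, no variable in $W_\Delta$ belongs to, or descends from, $Y_\Delta$ or $\mathbf T_\Delta$. Consequently every model, and every block model, satisfies

$$
Q(w_\Delta,\mathbf t_\Delta,y_\Delta)=Q(w_\Delta)\,Q_\Delta(\mathbf t_\Delta,y_\Delta\mid w_\Delta),\qquad Q(\mathbf x,\mathbf t)=\prod_\Delta Q_\Delta(\mathbf t_\Delta,y_\Delta\mid w_\Delta). \tag{11}
$$

Here $Q_\Delta$ is the layer model formed by the mechanisms of the district. By the first identity, data processing and the chain rule,

$$
D\big(P_n(W_\Delta^n,\mathbf T_\Delta,Y_\Delta^n)\,\|\,P^n(W^n_\Delta)\,Q_{n,\Delta}\big)\le\delta n.
$$

Suppose that $\Delta$ has at least two members. Merge its repeated inputs, so that the input distribution is positive. Let $S(j,\Delta)$ be the indices in $[j]$ of its hidden parents. These sets are initial segments of $\mathbf T_\Delta$. The $T_i$ are independent given $\mathbf X^n$, so

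$$
I(\mathbf T_{S(j,\Delta)};Y_\Delta^n\mid W_\Delta^n)\le I(\mathbf T_{S(j,\Delta)};\mathbf X^n)\le\sum_{i\in S(j,\Delta)}I(T_i;\mathbf X^n).
$$

Lemma A.4, with $V=Y=Y_\Delta$ and $\ell=0$, gives a layer model $Q_\Delta$ that reproduces $P(y_\Delta\mid w_\Delta)$ and satisfies

$$
\sum_jc_jI_{Q_\Delta}(\mathbf T_{S(j,\Delta)};Y_\Delta\mid W_\Delta)\le\sum_jc_j\sum_{i\in S(j,\Delta)}R_i. \tag{12}
$$

To undo the merging, let each output read one of the repeated inputs among its own parents. If $\Delta$ has one member, use $P(y_\Delta\mid w_\Delta)$ and constant hidden variables. Eq. (12) then holds trivially.

Assemble these mechanisms into a model $Q\models G$. We check that it explains $P$. The second identity of Eq. (11), applied to $Q_n$, gives

$$
nH(\mathbf X)+\delta n\ge E[-\log Q_n(\mathbf X^n)]=\sum_\Delta E[-\log Q_{n,\Delta}(Y_\Delta^n\mid W_\Delta^n)]\ge n\sum_\Delta H(Y_\Delta\mid W_\Delta).
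$$

Letting $\delta\to0$, we get

$$
D(P\|Q(\mathbf X))=\sum_\Delta H(Y_\Delta\mid W_\Delta)-H(\mathbf X)\le0.
$$

So $Q(\mathbf X)=P$.

Finally, Eq. (11) shows that $Q(\mathbf x\mid\mathbf t_{\le j})/Q(\mathbf x)$ factors over districts. Taking the expected logarithm gives

$$
I_Q(\mathbf T_{\le j};\mathbf X)=\sum_\Delta I_{Q_\Delta}(\mathbf T_{S(j,\Delta)};Y_\Delta\mid W_\Delta).
$$

Summing Eq. (12) over districts yields $J(Q)\le\sum_j\lambda_jR_j$.

The alphabets of $Q$ obey the stated bound, because $W_\Delta$ and $Y_\Delta$ are disjoint parts of $\mathbf X$. Compactness shows that the minimum in Eq. (4) is attained. ∎

**Proof of Corollary 4.2:** The whole network is a layer without inputs. By Lemma A.2, its set of observed marginals is compact, so $\epsilon>0$. Point masses are marginals of models, so $\epsilon$ is finite.

Let $\delta n=D(P^n\|Q_n(\mathbf X^n))$, which we may assume finite. Run Steps 1–3 of Lemma A.4 with $P_n=P^n(\mathbf x^n)Q_n(\mathbf t\mid\mathbf x^n)$. There are no inputs, so $E\,\Xi(\mathbf x)=P(\mathbf x)$ exactly. Eq. (8) with $S=\emptyset$ gives

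$$
\epsilon\le E\,D(\Xi(\mathbf X)\|P)\le m^d\delta+d|\mathcal X|/m.
$$

Take $m=\lceil2d|\mathcal X|/\epsilon\rceil$. ∎

**Proof of Theorem 5.1:** As before, it suffices to compare the infima of $\sum_j\lambda_jR_j+\sum_S\theta_SL_S$ for nonnegative weights. Achievability is the argument above, with the $g_S$ applied position by position. The random encoder of Lemma A.1 preserves the expected losses.

For the converse, use a layer without inputs. Its outputs are $A$, with parents $\mathbf T$, and each $\hat A_S$, with parents $\mathbf T_S$. Take $Y=A$ and $\ell=\sum_S\theta_S\ell_S(A,\hat A_S)$.

Let $Q_n$ draw the $T_j$ independently from their marginals, draw $A^n$ from $P_n(A^n\mid\mathbf T)$, and apply the given decoders. The conditional is chosen arbitrarily where it is undefined. Then $D(P_n\|Q_n)=\mathcal I(\mathbf T)$, so Lemma A.4 applies. It gives independent variables $U_j$, the correct law of $A$, and a weighted cost no larger than that of the code.

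The resulting decoders use private noise. Since expected loss is linear in each decoder, they can be made deterministic. ∎

**Proof of Corollary 5.2:** Consider codes that achieve a tuple with no excess rate. The rate-distortion converse gives $H(\mathbf T)\ge nR_A(L_{[k]}+o(1))$. For finite alphabets, $R_A$ is continuous on its domain. Hence

$$
\mathcal I(\mathbf T)\le n\sum_jR_j-nR_A(L_{[k]})+o(n)=o(n),
$$

and Theorem 5.1 applies.

Conversely, repeat a hard encoder of Theorem 5.1 on many blocks, and compress each sequence of summaries at a rate just above its entropy. The error probability tends to zero and the losses are bounded. This gives fixed-rate codes with the same performance. ∎

### A.4 Networks that are not flat

**Proof of Theorem 6.1:** Theorem 4.1 shows that (1) implies (2).

Suppose that $G$ is not flat. Take a shortest directed path $A=V_0\to\cdots\to V_p=B$ between two members of one district. Its interior lies outside that district. There are also distinct variables $A=M_0,M_1,\ldots,M_e=B$ in the district such that consecutive ones share a hidden parent. Attach an instrument $X_0\to A$.

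Define $P$ as follows.

- The variable $A$ takes the values $0,1,2$ with probabilities $\frac34,\frac18,\frac18$, so that $H(A)>\log2$.
- The variables $V_1,\ldots,V_{p-1}$ equal $A$.
- All remaining variables except $B$ are fair bits, independent of each other and of $A$.
- $B=X_0\oplus M_1\oplus\cdots\oplus M_{e-1}\oplus N$, where $N$ is an independent bit with $\Pr(N=1)=\frac14$.

This distribution is positive apart from repeated variables, so it is regular.

*No model explains $P$.* Put $\psi=B\oplus M_1\oplus\cdots\oplus M_{e-1}$. Under $P$,

$$
\Pr(A=0,\ \psi=X_0)=\tfrac9{16}.
$$

In a model that explains $P$, write each mechanism as a function of its parents and of private noise. Let $\psi_0$ be the value of $\psi$ obtained by forcing $A=0$. The only child of $X_0$ is $A$, so $\psi_0$ is independent of $X_0$. Also $\psi=\psi_0$ whenever $A=0$. The displayed probability is therefore at most $\Pr(\psi_0=X_0)=\frac12$, a contradiction.

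*The distortion can tend to zero.* By the law of large numbers, the strings $a^n$ of probability at most $2^{-n}$ have total probability $\theta\to1$. Place them one at a time into the currently lightest of $2^n$ bins. Each bin receives mass at most $2^{1-n}$. Place the other strings arbitrarily. This defines a map $g$ into $\{0,1\}^n$ with

$$
H(g(A^n))\ge\theta\log(\theta\,2^{n-1})=n\log2-o(n).
$$

Build a block model with independent uniform $n$-bit keys $\xi_1,\ldots,\xi_e$. The key $\xi_i$ is held by a hidden parent of both $M_{i-1}$ and $M_i$.

- Put $U=X_0^n\oplus\xi_1$, and draw $A^n$ from $P^n(\cdot\mid g(A^n)=U)$. If that bin is empty, draw it arbitrarily.
- Copy $A^n$ along the directed path up to $V_{p-1}$.
- Set $M_i^n=\xi_i\oplus\xi_{i+1}$ for $0<i<e$.
- Set $B^n=g(V_{p-1}^n)\oplus\xi_e\oplus N^n$.

All other columns are uniform. The variables $X_0^n,U,M_1^n,\ldots,M_{e-1}^n$ are independent and uniform. Whenever $g(A^n)=U$, the keys cancel and $B^n$ obeys the rule that defines $P$. Therefore

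$$
Q_n(\mathbf x^n)\ge P^n(\mathbf x^n)\,\frac{2^{-n}}{P^n(g(A^n)=g(a^n))}.
$$

It follows that $D(P^n\|Q_n(\mathbf X^n))\le n\log2-H(g(A^n))=o(n)$. Proposition 3.1 completes the proof. ∎

**Proof of Theorem 6.2:** We work in bits. A function $h$ on the subsets of $[q]$ is *almost entropic* if it is a limit of functions $J\mapsto H(\mathbf U_J)$, for finitely valued $U_1,\ldots,U_q$. These functions form a closed convex cone [20]. Yashfe [19] proved that no algorithm decides, given $q$ and an integer-valued $h$, whether $h$ is almost entropic.

Put $b=h([q])$. We may assume that $h(\emptyset)=0$ and $0\le h\le b$, since otherwise the answer is negative. The network has an observed root $M$ of $b$ bits. For each nonempty $J\subseteq[q]$, it has the following nodes.

- Two children of $M$, namely $Y_J$ of $h(J)$ bits and $Y'_J$ of $b-h(J)$ bits.
- A node $\hat M_J$, whose observed parents are $Y'_J$ and the $Y_{\{j\}}$ with $j\in J$.
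- For each $j\in J$, a node $\hat Y_{J,j}$, whose observed parent is $Y_J$.

One hidden variable $T$ is a parent of every observed node except $M$. Under $P$, the variables $M,Y_J,Y'_J$ are independent and uniform, while $\hat M_J=M$ and $\hat Y_{J,j}=Y_{\{j\}}$. So $P$ is rational and regular. We claim that the distortion can tend to zero exactly when $h$ is almost entropic.

Suppose first that $\delta\to0$, and let the symbols now denote columns. By Eq. (1), each of

$$
I(M;T),\qquad H\big(M\mid (Y_{\{j\}})_{j\in J},Y'_J,T\big),\qquad H(Y_{\{j\}}\mid Y_J,T)\quad(j\in J)
$$

is at most $\delta n$. The alphabet sizes of $Y'_J$ and $Y_J$ then give

$$
h(J)-2\delta\le\tfrac1nH\big((Y_{\{j\}})_{j\in J}\mid T\big)\le h(J)+q\delta.
$$

The middle expression is a nonnegative combination of entropy functions. Hence $h$ is almost entropic.

Conversely, fix $\epsilon>0$, and take $U_1,\ldots,U_q$ whose entropy function is within $\epsilon$ of $h$. For large $n$, there is a joint type class $\Omega$ of length $n$ whose projections satisfy

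$$
\big|\log_2|\Omega_J|-nh(J)\big|\le2\epsilon n.
$$

By permutation symmetry, all fibers of $\Omega\to\Omega_J$ have the same size.

Give each point of $\Omega$ two labels for each $J$: the number of its projection in $\Omega_J$, and its number within the fiber. Write these labels as prefixes of $nh(J)$ and $n(b-h(J))$ bits, respectively, followed by suffixes of $\lceil4\epsilon n\rceil$ bits. Keep only the points with the most common tuple of suffixes. At least $2^{nb-O(\epsilon n)}$ points remain, where the implied constant depends only on $q$. On these points, the prefixes determine the labels.

Identify each remaining point with the $nb$-bit prefix of its first label for $J=[q]$, and call these messages *good*. The prefixes define maps $y_J$ and $y'_J$ on good messages. Extend them arbitrarily to the other messages. On good messages, $y_J$ determines $y_{\{j\}}$ for $j\in J$, and $((y_{\{j\}})_{j\in J},y'_J)$ determines the message.

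Let $T$ consist of independent uniform keys $\xi,\xi_J,\xi'_J$. Let $M$ be uniform, and set

$$
Y_J=y_J(M\oplus\xi)\oplus\xi_J,\qquad Y'_J=y'_J(M\oplus\xi)\oplus\xi'_J.
$$

Each remaining node removes the keys, decodes as if the message were good, and adds the key of its target.

The event that $M\oplus\xi$ is good has probability at least $2^{-O(\epsilon n)}$. Conditional on this event, the observed columns have exactly the law $P^n$. Thus $D(P^n\|Q_n(\mathbf X^n))=O(\epsilon n)$. Since $\epsilon$ is arbitrary, Proposition 3.1 shows that the distortion can tend to zero. ∎
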